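# On the Complexity of Entropic Gradient Domination without a Lower Control Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bauschke, Bolte, Chen, Teboulle and Wang proved that the Bregman gradient method converges linearly under three hypotheses: smoothness relative to a kernel with constant $L$, a gradient dominated inequality with constant $\tau$, and a lower control assumption that compares steps of different sizes. We determine what the first two hypotheses give on their own for the Boltzmann–Shannon entropy on $\mathbb R^n_+$. The constant $L$ then appears in an exponent. Fix $L>1$ and $0<\tau\le 1/(210L)$, and start from $(1/n,\dots,1/n)$ with optimality gap at most $6L$. For large $n$ and $\exp(-n^{1/L})\le\varepsilon\le 1/100$, the best deterministic method needs $n^{1-1/L}\ln(1/\varepsilon)$ oracle calls, up to powers of $\ln n$, to reach the gap $6L\varepsilon$. Randomized methods also need polynomially many calls. The deterministic bound is attained by a Bregman gradient method with a moving floor on the coordinates. The unmodified method can fail altogether: for every $L>1$ we give an example in dimension three on which its values stay away from the minimum, for an open set of starting points and all stepsizes in $]0,1/L]$.

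**Keywords:** Bregman distance, Boltzmann–Shannon entropy, gradient dominated inequality, relative smoothness, nonconvex minimization, oracle complexity.

**AMS 2020 Mathematics Subject Classification:** Primary 90C60, 90C26; Secondary 65K05, 68Q25.

## 1 Introduction

Polyak [14] showed that gradient descent converges linearly on any function with a Lipschitz gradient whose squared norm dominates the optimality gap. His rate does not depend on the dimension, and Yue, Fang and Lin [16] proved that its order is optimal among deterministic first order methods.

Outside the Euclidean setting, Lipschitz continuity of the gradient can be replaced by convexity of $Lh-f$ for a Legendre kernel $h$ [3, 11]. Bauschke, Bolte, Chen, Teboulle and Wang [2] proposed a corresponding form of gradient domination. Write $\nu$ for the optimal value, $D_h$ for the Bregman distance, and $x^+_\lambda:=\nabla h^*(\nabla h(x)-\lambda\nabla f(x))$ for the Bregman gradient (BG) step. Their inequality is
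$$D_h(x_1^+,x)\ge\tau\,(f(x)-\nu).\tag{1.1}$$
It concerns the step of size one, whereas descent generally requires a step of size about $1/L$. To connect the two, they assume the existence of a *lower control function* $\theta>0$ such that
$$D_h(x_\lambda^+,x)\ge\theta(\lambda)\,D_h(x_1^+,x)\quad\text{for all }x.\tag{1.2}$$
For $\lambda L<1$, BG then contracts the gap at least by the factor $1-(1/\lambda-L)\theta(\lambda)\tau$ [2, Theorem 4.3]. The authors prove (1.2) for $\lambda\ge1$ and note that it is hard to check for smaller steps. Later linear convergence results based on their inequalities retain an assumption of this kind; see [8, Assumption B] and [13, Section 6.3]. This leads to the following question.

*What is the best rate that any method can guarantee from relative smoothness and (1.1) alone?*

We study it for the Boltzmann–Shannon entropy in dimension $n$. If $L<1$, the unit step is admissible, and [2] gives a rate independent of $n$. For every $L>1$ we prove the following.

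- When $\tau\le1/(210L)$ and $n$ is large, no deterministic method can guarantee a contraction factor better than $1-O((\ln^3n/n)^{1-1/L})$ over its first $n/(256L\ln^3n)$ steps (Theorem 4.1). Randomized methods obey a weaker polynomial bound (Proposition 4.2).
- For every $\tau>0$ and every positive starting point, a modification of BG converges linearly with factor $1-\Omega(n^{1/L-1}/\ln n)$ (Theorem 4.3). Thus the exponent $1-1/L$ is exact for deterministic methods (Corollary 4.4).
- BG itself, with stepsizes at most $1/L$, may fail to minimize $f$ already when $n=3$ (Theorem 5.1). Hence (1.2) cannot be deleted from [2, Theorem 4.3], even if one asks only for convergence of the values to $\nu$.

The implied constants depend only on $L$ and $\tau$.

The exponent has a simple origin. Suppose that a coordinate has size $1/n$ and partial derivative $-\ln n$. The unit step moves it to $1$, so this coordinate alone accounts for (1.1) when the gap is of order one. The step $1/L$ moves it only to $n^{1/L-1}$, and the guaranteed decrease is of that order. The work lies in building a function that satisfies (1.1) on the whole orthant and reveals such coordinates one at a time.

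The closest lower bounds are those of Dragomir, Taylor, d'Aspremont and Bolte [7], and of Aguirre and Ostrovskii [1] for the entropy. Both concern sublinear rates for convex functions, without gradient domination. We use the resisting oracle of Nemirovski and Yudin [12] with local smoothing, as in [9], and a nonconvex chain [5] with geometrically decreasing scales, as in [16]. Hiding information in a coordinate where the query is small is also the idea of [1]. Here we must control running sums over all earlier queries, which we do by the method of pessimistic estimators [15].

Chen, Li and So [6] showed that Bregman methods can stall near nonstationary boundary points for any prescribed finite time. In our three-dimensional example the failure is permanent and occurs under global gradient domination. Bolte and Pauwels [4] exhibit a different failure, nonconvergence of the iterates, for a specially built kernel. Keeping multiplicative weights above a floor is familiar from online learning [10].

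Section 2 fixes the setting and Section 3 constructs the hard functions. Section 4 proves the complexity bounds, and Section 5 gives the example for BG.

**Notation.** Superscripts index iterates and subscripts index coordinates. We write $\mathbb R_{++}:=\,]0,+\infty[$ and $\ln^+s:=\ln\max\{1,s\}$, and $\preceq$ denotes the semidefinite order.

## 2 Preliminaries: the Kernel, the Problem and the Methods

### 2.1 The Entropic Bregman Distance

Throughout, $h(x):=\sum_{j=1}^n(x_j\ln x_j-x_j)$ on $\mathbb R^n_+$. Then
$$D_h(x,y)=\sum_j d(x_j,y_j),\qquad d(u,v):=u\ln\frac uv-u+v,\qquad (x^+_\lambda)_j=x_je^{-\lambda\partial_jf(x)}.$$
For $u,v>0$ we have
$$(\sqrt u-\sqrt v)^2\le d(u,v)\le\frac{(u-v)^2}{v},\qquad u\le d(u,v)+2v.\tag{2.1}$$
The first two inequalities follow from $\ln s\le s-1$ with $s=\sqrt{v/u}$ and $s=u/v$. The last follows from $\max_u\{u-d(u,v)\}=(e-1)v$.

### 2.2 The Problem Class and the Oracle

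We minimize a lower semicontinuous function $f:\mathbb R^n_+\to\mathbb R$ that is differentiable on $\mathbb R^n_{++}$ and has $\nu:=\inf f>-\infty$. The conditions of [2], all imposed on $\mathbb R^n_{++}$, are:

- **(LC)** $Lh-f$ is convex.
- **(GD1)** $D_h(x_1^+,x)\ge\tau(f(x)-\nu)$.
- **(GD2)** $D_h(x,x_1^+)\ge\tau(f(x)-\nu)$.

**Definition 2.1 (problem class)** The class $\mathcal F_n(L,\tau)$ consists of all such $f$ that satisfy (LC) and (GD1).

These are the hypotheses of [2, Theorem 4.3] with (1.2) removed. Our examples also satisfy (GD2). To verify both inequalities at once, set
$$H(u,g):=\big(\sqrt u-\sqrt{ue^{-g}}\big)^2=u\,(1-e^{-g/2})^2 .$$

**Fact 2.2** (i) *If $\sum_jH(x_j,\partial_jf(x))\ge\tau(f(x)-\nu)$ on $\mathbb R^n_{++}$, then* (GD1) *and* (GD2) *hold.*

(ii) *If $g\ge\ln(3/2)$, then $H(u,g)\ge u/30$.*

Item (i) follows from (2.1), and (ii) from $(1-\sqrt{2/3})^2>1/30$.

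An oracle call at $x\in\mathbb R^n_{++}$ returns $f(x)$ and $\nabla f(x)$. A *deterministic method* starts at $x^0=(1/n,\dots,1/n)$ and computes $x^k\in\mathbb R^n_{++}$ as an arbitrary function of the answers at $x^0,\dots,x^{k-1}$. A *randomized method* may also use a random seed. Our lower bounds remain valid if the method knows $L$, $\tau$ and $\nu$, and if the oracle returns derivatives of all orders.

## 3 The Building Blocks

### 3.1 Two Scalar Estimates

Our examples are assembled from the function
$$\varphi(u):=u\ln\frac{2u}{1+u}+\ln\frac2{1+u},\qquad \varphi'(u)=\ln\frac{2u}{1+u},\qquad 0<\varphi''(u)\le\frac1u .$$
It is nonnegative and continuous on $\mathbb R_+$, with $\varphi(0)=\ln2$ and $\varphi(1)=0$.

**Lemma 3.1 (wells)** *Let $L\ge1$, $z>0$ and $w(u):=Lz\varphi(u/z)$. For all $u>0$ and $n\ge1$:*

(i) $w(u)\le12L\,H(u,w'(u))$;

(ii) $0\le L(u+z)\ln2-w(u)\le Lu\ln n+L(u+z)/n$.

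*Proof.* (i) The function $H$ is homogeneous in its first argument, and $H(u,Lg)\ge H(u,g)$. We may therefore take $L=z=1$. Put $m:=(1+u)/2=ue^{-\varphi'(u)}$. By (2.1) and $u\le2m$,
$$\varphi(u)=d(u,m)+d(1,m)\le\frac{2(u-m)^2}m\le2(1+\sqrt2)^2(\sqrt u-\sqrt m)^2\le12H(u,\varphi'(u)).$$

(ii) The middle expression equals $L[u\ln(1+z/u)+z\ln(1+u/z)]$. Apply $\ln s\le\ln n+s/n-1$ to the first logarithm and $\ln s\le s-1$ to the second. ■

The next lemma compares the steps $1$ and $1/L$. Define
$$A(s):=\int_0^s(1-e^{-t})\,dt,\qquad B(s):=\int_0^ste^{-t}\,dt,$$
so that $d(u,ue^{-s})=uA(s)$ and $d(ue^{-s},u)=uB(s)$.

**Lemma 3.2 (comparison of steps)** *Let $L\ge1$ and $U\ge1/L$.*

(i) *If $s\ge-U$, then $B(Ls)\le L^2(1+U)e^{(L-1)U}A(s)$.*

(ii) *If $s\le-U$, then $A(s)\ge e^U/(4L^2)$.*

*Proof.* (i) We have $B(Ls)=L^2\int_0^ste^{-Lt}dt$. For $t\ge-U$, $t\neq0$,
$$0<\frac{te^{-Lt}}{1-e^{-t}}=e^{-(L-1)t}\frac t{e^t-1}\le e^{(L-1)U}(1+U).$$
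Integration gives the claim.

(ii) We have $A(s)\ge A(-U)=e^UB(U)$, and $B(U)\ge\int_0^{1/L}te^{-Lt}dt=(1-2/e)/L^2$. ■

### 3.2 A Chain of Wells

In the rest of this section we fix $L>1$, $n\ge55$ and $\eta\ge1/n$, and we set
$$\delta:=8L\eta\ln n,\qquad a:=6(12\delta)^{1-1/L},\qquad K:=\lfloor1/\delta\rfloor .\tag{3.1}$$
We assume that $a\le1/4$. Then $12\delta<1$, so $12\delta\le a/6$. Since $\ln n\ge4$, it follows that
$$\delta\le a/72,\qquad 288\le K\le n/4,\qquad K\eta\le1/2 .\tag{3.2}$$
Define
$$\ell:=L\ln2,\qquad\gamma_k:=(1-a)^{k-1},\qquad z_k:=a\gamma_k=\gamma_k-\gamma_{k+1},\qquad w_k(u):=Lz_k\varphi(u/z_k),$$
and put $c_k:=(\ell a-4\delta)\sum_{i=k+1}^K\gamma_i$. By (3.2) we have $La/2\le\ell a-4\delta\le\ell a$, and therefore
$$\tfrac L2(\gamma_{k+1}-\gamma_{K+1})\le c_k\le\ell\gamma_{k+1}.\tag{3.3}$$

A *chain* is a sequence $(j_1,\dots,j_K)$ of distinct indices in $\{1,\dots,n\}$. Given a chain and a point $x$, write
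$$u_k:=x_{j_k},\qquad R_k:=\sum_{j\notin\{j_1,\dots,j_k\}}x_j .$$
Let $\beta_k:=1$ for $k<K$ and $\beta_K:=0$. For $1\le k\le K$, define the $k$th *piece*
$$f_k(x):=\sum_{i=1}^kw_i(u_i)+\beta_ku_k+(\ell+1+k\delta)R_k+c_k .\tag{3.4}$$
Let $\xi_1,\dots,\xi_K$ be independent random variables with a common even $C^\infty$ density supported in $[-1,1]$. The hard function is a smoothed minimum of the pieces:
$$F_t(x):=\mathbb E\min_{1\le k\le t}\{f_k(x)+\delta\gamma_k\xi_k\},\qquad f:=F_K .\tag{3.5}$$
Note that $F_t$ depends on the chain only through $j_1,\dots,j_t$.

The term $\beta_ku_k$ makes the next piece take over unless $u_k$ is very small, and this yields gradient domination. The term $k\delta R_k$ keeps later pieces hidden, however large the query is.

We record two estimates. For $2\le k\le K$, direct subtraction gives
$$f_{k-1}-f_k=u_{k-1}+\rho_k-\delta(R_k+4\gamma_k),\tag{3.6}$$
where $\rho_k:=\ell(u_k+z_k)-w_k(u_k)+(1-\beta_k+(k-1)\delta)u_k$. Lemma 3.1(ii), together with $K\delta\le1$, $L/n\le\delta$ and $\ln n\ge4$, yields
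$$0\le\rho_k\le(2L\ln n-1)u_k+\delta\gamma_k .\tag{3.7}$$
Next, the $\xi_k$ have mean zero, so $f\le f_k$ for every $k$. Lemma 3.1(ii) and (3.3) then give
$$f(x)\le f_k(x)\le\sum_{i<k}w_i(u_i)+3L(R_{k-1}+\gamma_k).\tag{3.8}$$

**Proposition 3.3 (the chain is gradient dominated)** *For every chain, $f$ is continuous on $\mathbb R^n_+$ and $C^\infty$ on $\mathbb R^n_{++}$, with $\min f=0$ and $f(1/n,\dots,1/n)\le6L$. It satisfies* (LC) *with constant $L$, and* (GD1) *and* (GD2) *with $\tau=1/(210L)$.*

*Proof.* The function $M(s):=\mathbb E\min_k\{s_k+\delta\gamma_k\xi_k\}$ on $\mathbb R^K$ is concave, and it is $C^\infty$ because it is a convolution with a smooth compactly supported density. Its $k$th partial derivative is the probability that $k$ attains the minimum. Since $f=M(f_1,\dots,f_K)$, the regularity of $f$ follows. Moreover, at each $x\in\mathbb R^n_{++}$ there is a probability vector $p$ with
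$$g:=\nabla f(x)=\sum_kp_k\nabla f_k(x),\qquad\nabla^2f(x)\preceq\sum_kp_k\nabla^2f_k(x)\preceq L\nabla^2h(x).$$
This proves (LC).

For $k<K$, (3.2) and (3.3) give $f_k-\delta\gamma_k\ge z_{k+1}/2-\delta\gamma_k\ge\delta\gamma_K$. Also $f_K\ge0$. The minimum defining $F_K$ is thus at least $\delta\gamma_K\xi_K$, so $f\ge0$. The piece $f_K$ vanishes when $u_i=z_i$ for all $i$ and $R_K=0$. Hence $\min f=0$. The bound at $(1/n,\dots,1/n)$ is (3.8) with $k=1$.

It remains to show that $f(x)\le210L\sum_jH(x_j,g_j)$; see Fact 2.2(i). Let $k$ be the least index with $p_k>0$. For $i<k$ we have $g_{j_i}=w_i'(u_i)$, so Lemma 3.1(i) gives
$$w_i(u_i)\le12L\,H(u_i,g_{j_i}).\tag{3.9}$$

Suppose first that $k=K$. Then $g=\nabla f_K(x)$, and (3.9) also holds for $i=K$. Each coordinate off the chain has $1\le g_j\le3L$, so it contributes at most $3Lx_j\le90L\,H(x_j,g_j)$ to $f_K$. The claim follows from $f\le f_K$.

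Now let $k<K$, and let $J$ be the complement of $\{j_1,\dots,j_{k-1}\}$. By (3.8) and (3.9), it suffices to prove
$$\sum_{j\in J}H(x_j,g_j)\ge\frac{R_{k-1}+\gamma_k}{70}.\tag{3.10}$$

*Case 1: $R_{k-1}\ge6\gamma_k$.* Remove from $J$ the indices $j_i$ with $u_i<3z_i$. The corresponding coordinates sum to at most $3\sum_{i\ge k}z_i\le3\gamma_k$. At each remaining index, every piece has partial derivative at least $\ln(3/2)$, and hence so does $f$. By Fact 2.2(ii), the sum in (3.10) is at least $(R_{k-1}-3\gamma_k)/30\ge(R_{k-1}+\gamma_k)/70$.

*Case 2: $R_{k-1}<6\gamma_k$.* Since $p_k>0$, we have $f_k(x)-f_{k+1}(x)\le2\delta\gamma_k$. By (3.6) and (3.7),
$$u_k\le\delta(R_{k+1}+4\gamma_{k+1})+2\delta\gamma_k\le12\delta\gamma_k\le\gamma_k/4 .$$
Every piece of positive weight contains the well $w_k$. Thus $g_{j_k}=w_k'(u_k)+p_k\le L\ln(2u_k/z_k)+1$. Using $L>1$ and the definition of $a$, we obtain
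$$u_ke^{-g_{j_k}}\ge e^{-1}u_k^{1-L}(z_k/2)^L\ge e^{-1}(12\delta)^{1-L}(a/2)^L\gamma_k=e^{-1}3^L\gamma_k\ge\gamma_k .$$
Hence $H(u_k,g_{j_k})\ge\gamma_k/4\ge(R_{k-1}+\gamma_k)/28$, which proves (3.10). ■

### 3.3 Hiding the Chain

**Lemma 3.4 (locality)** *Let $1\le t\le K/2$, and let $x\in\mathbb R^n_{++}$ satisfy*
$$\sum_{i=t}^ku_i\le\eta\,(k-t+1)R_{t-1}\qquad(t\le k\le K).\tag{3.11}$$
*Then $f=F_t$ near $x$, and $f(x)\ge L\gamma_t/6$.*

*Proof.* Since $K\eta\le1/2$, (3.11) gives $R_i\ge R_{t-1}/2$ for $t\le i\le K$. For $k>t$, we sum (3.6) and use (3.7) to get
$$f_k(x)-f_t(x)\ge\frac{(k-t)\delta}2R_{t-1}-2L\ln n\sum_{i=t}^ku_i+3\delta\gamma_{t+1}\ge3\delta\gamma_{t+1}>2\delta\gamma_t .$$
The second inequality uses (3.11), $\delta=8L\eta\ln n$ and $k-t+1\le2(k-t)$. The strict inequality persists near $x$. There, no piece $k>t$ attains the minimum defining $F_K$ for any value of $\xi$, so $f=F_t$.

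By (3.2) we have $K-t\ge1/a$, and thus $\gamma_{K+1}\le\gamma_{t+1}/2$. For $k\le t$, (3.3) now gives
$$f_k(x)-\delta\gamma_k\ge\tfrac L4\gamma_{k+1}-\delta\gamma_k\ge\left(\tfrac3{16}-\tfrac1{288}\right)L\gamma_k\ge\tfrac L6\gamma_t .$$
Therefore $F_t(x)\ge L\gamma_t/6$. ■

Condition (3.11) involves all later indices of the chain, and these must be chosen while new queries keep arriving. The next lemma shows that this is possible with $\eta$ close to $1/n$.

**Lemma 3.5 (online selection)** *Let $K\le n/4$. In each round $t=1,\dots,K$, an opponent who knows $j_1,\dots,j_{t-1}$ presents $q^t\in\mathbb R^n_+$ with $\sum_jq^t_j\le1$, and we then choose a new index $j_t$. There is a strategy that ensures*
$$\sum_{i=t}^kq^t_{j_i}\le\frac{8\ln^2n}n\,(k-t+1)\qquad(1\le t\le k\le K).$$

*Proof.* Put $b:=n/(4\ln n)$. In round $i$, call an index $j$ *admissible* if it is unused and
$$b\sum_{t=1}^i\frac{q^t_j}{i-t+1}\le1 .$$
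The sum of the left side over all $j$ is at most $b(1+\ln K)\le n/4$. Fewer than $n/4$ indices have been used, so at least $n/2$ indices are admissible.

Give each pair $t\le k$ a weight, initially equal to $1$, and write $m:=k-t+1$. In each round $i\in[t,k]$, multiply this weight by $\exp((bq^t_{j_i}-1)/m)$.

For admissible $j$ we have $bq^t_j/m\le1$, and the average of $q_j^t$ over the admissible indices is at most $2/n$. Since $e^s\le1+2s$ on $[0,1]$, the average multiplier is at most
$$e^{-1/m}\Big(1+\frac{4b}{nm}\Big)\le1 .$$
Some admissible choice of $j_i$ therefore does not increase the total weight, and we make that choice.

At the end, each weight is at most $K^2$. This means that
$$\frac bm\sum_{i=t}^kq^t_{j_i}\le1+2\ln K\le2\ln n,$$
which is the claim. ■

## 4 Optimal Linear Rates without Lower Control

### 4.1 Lower Bounds

Given a method and a chain, define the *simulated run* by answering the query $x^{t-1}$ with $F_t$, for $1\le t\le K/2$. In this run, $x^{t-1}$ depends on the chain only through $j_1,\dots,j_{t-1}$. Let $q^t$ be obtained from $x^{t-1}$ by setting the coordinates $j_1,\dots,j_{t-1}$ to zero and normalizing the sum to one. Condition (3.11) for $x^{t-1}$ then reads
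$$\sum_{i=t}^kq^t_{j_i}\le\eta\,(k-t+1)\qquad(t\le k\le K).\tag{4.1}$$
Suppose that (4.1) holds for all $t\le T$, where $T\le K/2$. By Lemma 3.4 and induction, the points $x^0,\dots,x^{T-1}$ are also those of the true run on $f$, and
$$f(x^k)\ge\tfrac L6(1-a)^k\qquad(0\le k<T).\tag{4.2}$$

**Theorem 4.1** *Let $L>1$, and let $n\ge55$ be so large that*
$$a:=6\left(\frac{768L\ln^3n}n\right)^{1-1/L}\le\frac14 .$$
*For every deterministic method there is $f\in\mathcal F_n(L,1/(210L))$, also satisfying* (GD2)*, with $\nu=0$, $f(x^0)\le6L$, and*
$$f(x^k)\ge\frac L6(1-a)^k\ge\frac{(1-a)^k}{36}f(x^0)\qquad\text{for }0\le k\le\frac n{256L\ln^3n}.$$

*Proof.* Take $\eta:=8\ln^2n/n$. Then $\delta=64L\ln^3n/n$, and $a$ agrees with (3.1). Choose the chain during the simulated run by Lemma 3.5, with $q^t:=0$ for $t>K/2$. Then (4.1) holds for all $t\le K/2$. The stated range is $k\le1/(4\delta)$, which implies $k+1\le K/2$ by (3.2). The result follows from (4.2) and Proposition 3.3. ■

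**Proposition 4.2 (randomized methods)** *For every $L>1$ there is $c>0$ such that the following holds for all large $n$. For every randomized method there is $f\in\mathcal F_n(L,1/(210L))$, also satisfying* (GD2)*, with $\nu=0$ and $f(x^0)\le6L$, such that with probability at least $1/2$,*
$$f(x^k)\ge L/8\qquad\text{for all }k<T:=\big\lfloor c\,(n/\ln n)^{(L-1)/(2L-1)}\big\rfloor .$$

*Proof.* Take $\eta:=4T/n$, so that $a=6(384LT\ln n/n)^{1-1/L}$. For small $c$ and large $n$ we have $T\ge1$ and $aT\le1/4$. In particular $a\le1/4$ and $T\le K/2$.

Draw the chain uniformly at random and consider the simulated run. Condition on the seed and on $j_1,\dots,j_{t-1}$. The variables $q^t_{j_t},\dots,q^t_{j_K}$ are then nonnegative and exchangeable, with mean $1/(n-t+1)\le2/n$. Their running averages form a reverse martingale. By Doob's maximal inequality, (4.1) fails with probability at most $2/(n\eta)=1/(2T)$.

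Thus (4.1) holds for all $t\le T$ with probability at least $1/2$. By averaging, this remains true for some fixed chain. On that event, (4.2) gives $f(x^k)\ge\frac L6(1-aT)\ge L/8$ for $k<T$. ■

### 4.2 A Matching Method

The following method maintains an upper bound $\Delta_k$ on the gap. It never decreases a coordinate to a value below a floor proportional to $\Delta_k/n$.

**FBG – Floored Bregman Gradient Algorithm**

Choose any $x^0\in\mathbb R^n_{++}$ and any $\Delta_0\ge f(x^0)-\nu$. For $k=0,1,\dots$, put $\omega_k:=\tau\Delta_k/(8n)$ and
$$x^{k+1}_j:=\max\Big\{x^k_je^{-\partial_jf(x^k)/L},\ \min\{x_j^k,\omega_k\}\Big\},\qquad j=1,\dots,n,$$
$$\Delta_{k+1}:=\min\{\Delta_k,\ G_k/\tau\}-LD_h(x^k,x^{k+1}),\qquad\text{where }G_k:=D_h\big((x^k)_1^+,x^k\big).$$

By (GD1), the choice $\Delta_0=G_0/\tau$ is always valid, so $\nu$ need not be known. An iteration costs one gradient and $O(n)$ further operations.

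**Theorem 4.3** *Let $L\ge1$, $\tau>0$ and $f\in\mathcal F_n(L,\tau)$. Define*
$$r:=\min\Big\{\frac12,\ \frac{\tau\,n^{1/L-1}}{16L(2+\ln n)}\Big\},\qquad k_0:=\sum_{j=1}^n\Big\lceil L\ln^+\frac{\omega_0}{x^0_j}\Big\rceil .$$
*Then FBG satisfies $f(x^k)-\nu\le(1-r)^{k-k_0}\Delta_0$ for all $k\ge0$. In particular, $k_0=0$ when $\min_jx_j^0\ge\tau\Delta_0/(8n)$.*

*Proof.* Fix $k$, and write $x:=x^k$, $y:=x^{k+1}$, $g:=\nabla f(x)$, $\omega:=\omega_k$ and $D:=D_h(x,y)$. Call $j$ *clipped* if $y_j>x_je^{-g_j/L}$. For such $j$ we have $y_j=\min\{x_j,\omega\}$ and $g_j>L\ln(x_j/y_j)\ge0$. For every $j$, clipped or not, it follows that
$$g_j(y_j-x_j)\le L(y_j-x_j)\ln(x_j/y_j)=-L\big(d(x_j,y_j)+d(y_j,x_j)\big).$$
By (LC),
$$f(y)\le f(x)+\langle g,y-x\rangle+LD_h(y,x)\le f(x)-LD.$$
Together with (GD1), this shows by induction that $f(x^k)-\nu\le\Delta_k$. The sequences $(\Delta_k)$ and $(\omega_k)$ are nonincreasing.

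Put $U:=(1+\ln n)/L$. Call step $k$ *exceptional* if some $j$ has $x_j<\omega$ and $g_j<-LU$. The nonnegative integers $\lceil L\ln^+(\omega_k/x^k_j)\rceil$ are nonincreasing in $k$, since $y_j\ge\min\{x_j,\omega\}$. At an exceptional step one of them strictly decreases, because a coordinate below the floor is multiplied by more than $e^{1/L}$. There are therefore at most $k_0$ exceptional steps.

We show that $\Delta_{k+1}\le(1-r)\Delta_k$ at every other step. If $G_k\le4n\omega$, then $\Delta_{k+1}\le\Delta_k/2$. Assume that $G_k>4n\omega$. We claim that
$$D\ge\frac{\omega\,n^{1/L}}{2L^2(2+\ln n)}.\tag{4.3}$$

If $g_j<-LU$ for some $j$, then $j$ is not clipped, and $x_j\ge\omega$ because the step is not exceptional. Lemma 3.2(ii) gives $D\ge x_jA(g_j/L)\ge\omega n^{1/L}/(4L^2)$, which implies (4.3).

Otherwise, put $\Lambda:=L^2(2+\ln n)(en)^{1-1/L}\ge1$. For unclipped $j$, Lemma 3.2(i) gives $x_jB(g_j)\le\Lambda\,d(x_j,y_j)$. For clipped $j$ we have $g_j>0$, so (2.1) gives
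$$x_jB(g_j)\le x_j\le d(x_j,y_j)+2\omega.$$
Summing over $j$, we obtain $4n\omega<G_k\le\Lambda D+2n\omega$. Thus $D\ge2n\omega/\Lambda$, which again implies (4.3).

Finally, (4.3) gives $LD\ge r\Delta_k$, as required. ■

Let $N_n(\varepsilon)$ be the least $k$ for which some deterministic method, started at $(1/n,\dots,1/n)$, guarantees $f(x^k)-\nu\le6L\varepsilon$ for all $f\in\mathcal F_n(L,\tau)$ with $f(x^0)-\nu\le6L$.

**Corollary 4.4 (the exact exponent)** *Let $L>1$ and $0<\tau\le1/(210L)$. There are $c,C>0$, depending only on $L$ and $\tau$, such that for all large $n$ and all $\varepsilon\in[\exp(-n^{1/L}),1/100]$,*
$$\frac c{\ln^3n}\;n^{1-1/L}\ln\frac1\varepsilon\ \le\ N_n(\varepsilon)\ \le\ C\,(\ln n)\;n^{1-1/L}\ln\frac1\varepsilon .$$

*Proof.* For the upper bound, apply Theorem 4.3 with $\Delta_0=6L$. Here $\omega_0\le1/n$, so $k_0=0$.

For the lower bound, Theorem 4.1 and $1-a\ge e^{-2a}$ give
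$$N_n(\varepsilon)\ge\min\Big\{\frac n{256L\ln^3n},\ \frac1{2a}\ln\frac1{36\varepsilon}\Big\}.$$
In the stated range we have $n\ge n^{1-1/L}\ln(1/\varepsilon)$ and $\ln(1/(36\varepsilon))\ge\frac15\ln(1/\varepsilon)$. ■

**Remark 4.5** (a) For $L<1$, [2, Theorem 4.3] with $\lambda=1$ gives the factor $1-(1-L)\tau$ in every dimension. For $L=1$, Theorem 4.3 loses only a logarithm. Polynomial dependence on the dimension therefore begins exactly when $L$ exceeds $1$.

(b) Corollary 4.4 is unchanged if (GD2) is imposed in addition to (GD1).

(c) As in [2], condition (LC) is one-sided, and we do not claim that $Lh+f$ is convex in our examples. We leave open the exact power of $\ln n$ and the exact exponent for randomized methods.

## 5 Failure of the Bregman Gradient Method in Dimension Three

Without the floor, convergence to the optimal value can be lost in a fixed dimension. In the example below, one coordinate acts as a clock, and the other two take turns. While one of them accounts for gradient domination, the other is pushed toward zero.

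**Theorem 5.1** *For every $L>1$ there are a function $f\in\mathcal F_3(L,1/200)$ and a nonempty open set $V\subset\mathbb R^3_{++}$ with the following properties.*

(i) *The function $f$ is continuous on $\mathbb R^3_+$, is $C^\infty$ on $\mathbb R^3_{++}$, satisfies* (GD2)*, and has $\min f=0$.*

(ii) *For every $x^0\in V$ and all stepsizes $\lambda_k\in\,]0,1/L]$, the iterates $x^{k+1}:=(x^k)^+_{\lambda_k}$ satisfy $f(x^k)\ge1$ for all $k$. If $\sum_k\lambda_k=\infty$, then $x^k\to0$ and $f(x^k)\to2\ln2$.*

*Proof.* Fix a concave $C^\infty$ function $\psi:\mathbb R\to\mathbb R$ with $\psi=0$ on $\mathbb R_+$ and $\psi'=1$ on $]-\infty,-1/4]$. For $t>0$ put $\zeta:=\ln(1/t)$ and
$$P(t,u,v):=t^2\psi\Big(\frac u{t^3}+\frac v{t^2}+2t-\sin\zeta\Big),\qquad Q(t,u,v):=t^2\psi\Big(\frac v{t^3}+\frac u{t^2}+2t+\sin\zeta\Big).$$
Both lie in $[-t^2,0]$, so they extend continuously by zero to $t=0$. With $\sigma\in\,]0,1/4]$ to be chosen, define
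$$f(t,u,v):=t+\varphi(u)+\varphi(v)+\sigma(P+Q).$$

Call $P$ or $Q$ *active* where its argument of $\psi$ is negative. An inactive term vanishes together with all its derivatives. At most one term is active at any point, because the signs of $\sin\zeta$ are opposite. Where $P$ is active, we have $t<1/2$, $u<t^3$ and $v<t^2$. The same holds for $Q$ with $u$ and $v$ exchanged. In particular $f\ge\varphi(u)+\varphi(v)$, and $\min f=f(0,1,1)=0$.

*Condition* (LC). Where $P$ is active, the argument of $\psi$ lies in $[-1,0]$, and its first two $t$-derivatives are $O(t^{-1})$ and $O(t^{-2})$. Hence
$$P_u=\psi'/t,\quad P_v=\psi',\quad P_t=O(t),\quad P_{tt}=O(1),\quad P_{tu}=O(t^{-2}),\quad P_{tv}=O(t^{-1}).$$
It follows that $tP_{tt}$, $\sqrt{tu}\,P_{tu}$ and $\sqrt{tv}\,P_{tv}$ are bounded. The $(u,v)$ block of $\nabla^2P$ is negative semidefinite, by concavity of $\psi$. The same reasoning applies to $Q$. Since $\nabla^2h=\operatorname{Diag}(1/t,1/u,1/v)$, there is $C>0$ with
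$$\nabla^2(P+Q)\preceq C\nabla^2h,\qquad|P_t+Q_t|\le C\qquad\text{on }\mathbb R^3_{++}.$$
Choose $\sigma:=\min\{1/4,\ 1/(2C),\ (L-1)/C\}$. Then (LC) holds, and $\partial_tf\in[1/2,3/2]$.

*Gradient domination.* Where neither term is active, Lemma 3.1(i) and Fact 2.2(ii) give $\sum_jH(x_j,\partial_jf)\ge f/30$. Where $P$ is active, we have $f\le1/2+2\ln2<2$ and $v<1/4$. Moreover, $\partial_vf\le\varphi'(v)+1/4$, so
$$ve^{-\partial_vf}\ge e^{-1/4}/2>0.36.$$
Thus $H(v,\partial_vf)\ge1/100\ge f/200$. The case of $Q$ is symmetric. By Fact 2.2(i), both (GD1) and (GD2) hold, and (i) is proved.

*The iterates.* Write $x^k=(t_k,u_k,v_k)$, $\zeta_k:=\ln(1/t_k)$ and $y_k:=\ln(1/u_k)$. The bound on $\partial_tf$ gives
$$\lambda_k/2\le\zeta_{k+1}-\zeta_k\le3\lambda_k/2\le3/2 .\tag{5.1}$$
Put $\kappa:=2L/(L-1)$, and choose $Z\ge\ln16$ such that
$$\frac\sigma3e^{-3\pi(\kappa+1)}e^\zeta\ge4\zeta\qquad\text{for all }\zeta\ge Z.$$
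Let $V$ be the set of starting points with
$$\zeta_0>Z,\qquad\min\{\ln(1/u_0),\ln(1/v_0)\}>4e^{3\pi\kappa}(\zeta_0+3\pi).$$
We prove by induction that $u_k,v_k\le t_k^4$. This is clear for $k=0$. Assume it for all $i<k$.

Let $\chi_i:=1$ if $\sin\zeta_i\ge1/2$, and $\chi_i:=0$ otherwise. When $\chi_i=1$, the argument of $\psi$ in $P(x^i)$ is at most $4t_i-1/2\le-1/4$, so $P_u(x^i)=e^{\zeta_i}$. In all cases $P_u,Q_u\ge0$, and $\varphi'(u_i)\ge-y_i$ because $u_i\le1$. Therefore
$$y_{i+1}=y_i+\lambda_i\partial_uf(x^i)\ge(1-\lambda_i)y_i+\sigma\lambda_i\chi_ie^{\zeta_i}.$$
By (5.1), $1-\lambda_i\ge e^{-\lambda_i/(1-\lambda_i)}\ge e^{-\kappa(\zeta_{i+1}-\zeta_i)}$. Unrolling the recursion gives
$$y_k\ge e^{-\kappa(\zeta_k-\zeta_0)}y_0+\frac{2\sigma}3\sum_{i<k}\chi_i(\zeta_{i+1}-\zeta_i)\,e^{\zeta_i}e^{-\kappa(\zeta_k-\zeta_{i+1})}.\tag{5.2}$$

If $\zeta_k\le\zeta_0+3\pi$, the first term of (5.2) is at least $4\zeta_k$, by the definition of $V$.

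Otherwise, $[\zeta_k-3\pi,\zeta_k]$ contains an interval $I$ of length $2\pi/3$ on which $\sin\ge1/2$. By (5.1), the steps $[\zeta_i,\zeta_{i+1}]$ with $i<k$ and $\zeta_i\in I$ have total length at least $2\pi/3-3/2>1/2$. The second term of (5.2) is then at least $\frac\sigma3e^{-3\pi(\kappa+1)}e^{\zeta_k}\ge4\zeta_k$.

In both cases $u_k\le t_k^4$. The argument for $v_k$ is the same, with $Q$ in place of $P$ and $-\sin$ in place of $\sin$. This completes the induction.

It follows that $f(x^k)\ge2\varphi(16^{-4})\ge1$. If $\sum_k\lambda_k=\infty$, then (5.1) gives $t_k\to0$. Hence $x^k\to0$ and $f(x^k)\to f(0)=2\ln2$. ■

By Theorem 4.3, the values of FBG converge linearly to the minimum of this same function from every positive starting point.
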